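# Sharp Local Recovery Guarantees for One-Hidden-Layer Neural Networks under Cross Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering a sigmoid network with $K$ hidden neurons from $n$ Gaussian inputs in $\mathbb R^d$ and their binary labels. Fu, Chi and Liang showed that the empirical cross entropy is uniformly strongly convex near the true weights once $n\gtrsim dK^5\log^2d$, up to a conditioning factor that can be exponential in $K$ and requires $K\le d$. We prove that $n\gtrsim dK^2/\mu^2$ suffices, where $\mu$ is the least eigenvalue of the Gram matrix of the neuron gradients. This bound cannot be improved beyond an absolute constant. It removes the exponential factor and covers networks with more neurons than inputs. We also give coordinates in which, for well-conditioned networks, strong convexity persists when every neuron moves by a constant distance. There, projected gradient descent converges linearly to an estimate with error $O(\sqrt{dK^3/n})$, which we show to be minimax optimal.

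## I. Introduction

Model recovery asks whether training a network on data generated by a network of the same architecture returns the generating weights. A common approach is to show that the empirical risk is strongly convex near the ground truth and to initialize in that region. Zhong et al. [2] did this for regression, with fresh samples at each iteration. Mei, Bai and Montanari [3] obtained uniform control of the Hessian for classification with one neuron, which makes resampling unnecessary. Fu, Chi and Liang [1] proved uniform strong convexity for several neurons under cross entropy.

These guarantees are nearly optimal in the input dimension when the width is fixed. In this paper we determine how the sample size for local strong convexity depends on dimension, width and conditioning together.

### A. Problem Formulation

Let $\phi(u)=1/(1+e^{-u})$. For $W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}$ put
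$$H_W(x)=\frac1K\sum_{k=1}^K\phi(w_k^\top x).$$
We observe $n$ independent pairs with $x_i\sim\mathcal N(0,I_d)$, $y_i\in\{0,1\}$ and $\mathbb P(y_i=1\mid x_i)=H_{W^\star}(x_i)$. As in [1], we assume $\|w_k^\star\|\le1$ for all $k$. The empirical risk is
$$f_n(W)=-\frac1n\sum_{i=1}^n\big[y_i\log H_W(x_i)+(1-y_i)\log(1-H_W(x_i))\big].$$

### B. Our Contributions

Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $W^\star$, and let $\kappa=\sigma_1/\sigma_K$ and $\lambda=\prod_k(\sigma_k/\sigma_K)$. Theorem 1 of [1] involves $\mu_0=\rho(\sigma_K)/(\kappa^2\lambda)$, where $\rho$ is an explicit function with $\rho(\sigma)\le\operatorname{Var}_{g\sim\mathcal N(0,1)}\phi'(\sigma g)$. It gives curvature of order $\mu_0/K^2$ on a Frobenius ball of radius of order $\mu_0/\sqrt K$ when $n\gtrsim dK^5\mu_0^{-2}\log^2d$. We improve this in three ways.

- *Optimal sample size.* The same conclusion holds for $n\gtrsim dK^2/\mu^2$, with $\mu_0$ replaced throughout by a quantity $\mu\gtrsim\lambda\mu_0$. We prove a matching lower bound.
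- *Overcomplete networks.* Linear independence of the weights is not needed. For weights of constant norm whose lines are separated by a constant angle, $dK^{2+o(1)}$ samples suffice at every width.
- *A larger basin and the optimal error.* The radius $K^{-1/2}$ is sharp in the original coordinates. A change of variables in each neuron removes this obstruction.

For well-conditioned networks, meaning $\sigma_1\asymp\sigma_K\asymp1$, the orders compare as follows.

| | [1] | This paper |
|---|---|---|
| Samples for uniform strong convexity | $dK^5\log^2d$ | $dK^2$ (optimal) |
| Frobenius error | $K^{9/4}\sqrt{d\log n/n}$ | $K^{3/2}\sqrt{d/n}$ (optimal) |
| Initial error allowed | $K^{-1/2}$ in Frobenius norm | constant for each neuron |
| Iterations for accuracy $\epsilon$ | $K^2\log(1/\epsilon)$ | $K\log(1/\epsilon)$ |

The last three rows refer to projected gradient descent in the new coordinates. For plain gradient descent we obtain the same error and iteration count from a constant Frobenius radius, provided $n\gtrsim dK^3$.

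### C. Related Work

The closest result is [1]. Li, Zhang and Wang [4] extended it to Gaussian mixture inputs, with sample size $\mathrm{poly}(\kappa,K)\,d\log^2d$ and error $O(K^{5/2}\sqrt{d\log n/n})$. Local guarantees for regression appear in [2], [5], [6], and tight bounds for one convolutional filter in [7]. The minimax bounds of [8] concern prediction rather than weights. Nonsingularity of the Fisher information of irreducible sigmoid networks is due to Fukumizu [9]. Grohs and Trödler [10] extend it to deep networks and deduce local convergence from exact observations, with nonexplicit constants. We know of no earlier matching bounds in the width for the present model.

Several of our tools have precedents. Hermite expansions of network losses are used in [11], and high Hermite degrees are used to bound Gram matrices in [12], [13]. Chow parameters are used for learning one neuron in [14], and [15] removes low-degree components by preprocessing. Our truncation argument is a form of the small-ball method [16]. The analysis of plain gradient descent goes through weak quasi-convexity [17], and Section III uses a simple case of robust uniqueness of tensor decompositions [18].

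### D. Paper Organization and Notations

Section II contains the main results, Section III treats initialization, and Section IV concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for Euclidean and spectral norms. For a matrix $A$ with columns $a_k$, let $\|A\|_{2,1}=\sum_k\|a_k\|$ and $\|A\|_{2,\infty}=\max_k\|a_k\|$. Put $\bar w=w/\|w\|$ and $H_\star=H_{W^\star}$. Expectations and $L^q$ norms of functions of $x$ refer to $\mathcal N(0,I_d)$. Unless stated otherwise, $c,C$ are positive absolute constants that may change from line to line. Numbered constants are fixed.

## II. Gradient Descent and its Performance Guarantee

### A. Uniform local strong convexity

**Definition 1 (Key quantity).** Let $Z_{W,A}(x)=\sum_k\phi'(w_k^\top x)\,a_k^\top x$ and
$$\mu=\min_{\|A\|_F=1}\mathbb E Z_{W^\star,A}^2\le\tfrac1{16}.$$

We assume $\mu>0$ and fix a confidence parameter $t\ge d$.

**Theorem 1 (Local strong convexity).** *There are absolute constants $c_1,c_2,C_1,C_2$ such that, if*
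$$n\ge C_1\,tK^2/\mu^2,\tag{1}$$
*then with probability at least $1-e^{-t}$,*
$$\frac{c_2\mu}{K^2}I\preceq\nabla^2f_n(W)\preceq\frac{C_2}KI\qquad\text{for all }W\text{ with }\|W-W^\star\|_{2,1}\le c_1\mu.$$

This region contains the Frobenius ball of radius $c_1\mu/\sqrt K$. Taking $t=10d$ makes the failure probability smaller than the $d^{-10}$ of [1]. The next result bounds $\mu$.

**Proposition 1.**

*(a) If $W^\star$ has rank $K$, then $\mu\ge c\sigma_K^4/\kappa^2\gtrsim\lambda\mu_0$.*

*(b) Suppose $\|w_k^\star\|\ge\sigma_0$ and $|\langle\bar w_k^\star,\bar w_l^\star\rangle|\le\nu<1$ for all $k\ne l$. If $m\ge3$ is odd and $2mK\nu^{m-2}\le1$, then $\mu\ge\exp(-C\sqrt m/\sigma_0)$.*

For fixed $\nu$ and $\sigma_0$, part (b) gives $\mu\ge e^{-O(\sqrt{\log 2K})}$. For $K\le d^q$ independent uniform unit vectors, with $q$ fixed, we have $\nu\le d^{-1/4}$ with probability tending to one. In that case $\mu$ is bounded below in terms of $q$ alone.

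The non-overlapping convolutional model of [1] is a restriction of our model to a subspace of matrices with orthogonal columns. For a filter of constant norm, Theorem 1 therefore lowers its sample size from $dK^5\log^2d$ to $dK^2$ and raises its radius from $K^{-2}$ to $K^{-1}$. We claim no optimality for that model.

To enlarge the region, we describe each neuron by its *Chow vector*
$$v(w)=\mathbb E[\phi(w^\top x)x]=\mathbb E[\phi'(w^\top x)]\,w.$$
This map is an increasing radial rescaling. Denote its inverse by $w(v)$, and write $V(W)$ and $W(V)$ for the columnwise maps. Set
$$F_n(V)=f_n(W(V)),\qquad V^\star=V(W^\star),\qquad s=\max\{1,\|W^\star\|\},\qquad r=c_1\mu/s^2,$$
$$\mathcal C=\{V:\ \|V-V^\star\|_{2,\infty}\le r,\ \|V\|\le s\}.$$

**Theorem 2 (Strong convexity in Chow coordinates).** *Under (1), with probability at least $1-e^{-t}$,*
$$\frac{c_2\mu}{K^2}I\preceq\nabla^2F_n(V)\preceq\frac{C_2}KI\qquad\text{for all }V\in\mathcal C.$$

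For well-conditioned networks, $\mathcal C$ has Frobenius diameter of order $\sqrt K$, which is $K$ times that of the ball in [1]. The gain comes from the linear Hermite components of the neurons, whose errors can add up coherently. These components are linear in $V$, so they create no negative curvature at leading order.

### B. Performance Guarantees of GD

**Theorem 3.** *Under (1), the following hold with probability at least $1-e^{-t}$ for all step sizes $0<\eta\le cK$.*

*(a) Let $\mathcal C_0\subseteq\mathcal C$ be closed and convex with $V^\star\in\mathcal C_0$. Then $F_n$ has a unique minimizer $\widehat V$ on $\mathcal C_0$, and $\widehat W=W(\widehat V)$ satisfies*
$$\|\widehat W-W^\star\|_F\le\frac{CK^{3/2}}\mu\sqrt{\frac tn}.\tag{2}$$
*From any $V_0\in\mathcal C_0$, the iterates $V_{j+1}=\mathrm{Proj}_{\mathcal C_0}(V_j-\eta\nabla F_n(V_j))$ obey*
$$\|V_j-\widehat V\|_F\le(1-c\eta\mu/K^2)^j\|V_0-\widehat V\|_F.$$

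*(b) If also $n\ge C_3tK^3s^4/\mu^4$, then $f_n$ has exactly one critical point $\widehat W$ in $W(\mathcal C)$, and it satisfies (2). If $\|W_0-W^\star\|_F\le r/2$, the iterates $W_{j+1}=W_j-\eta\nabla f_n(W_j)$ obey*
$$\|W_j-\widehat W\|_F\le(1-c\eta\mu/K^2)^j\|W_0-\widehat W\|_F.$$

Given any $W_0$ with $\|W_0-W^\star\|_{2,\infty}\le r$, an admissible set in (a) is
$$\mathcal C_0=\{V:\|V-V(W_0)\|_{2,\infty}\le r/2,\ \|V\|\le s\}.$$
The point $W_0$ may depend on the data. Theorems 1–3 remain valid if $\mu$ is replaced by a positive lower bound and $s$ by an upper bound not exceeding $\sqrt K$.

### C. Lower bounds

Let $\mathcal K(\sigma,S)=\{W:\sigma_K(W)\ge\sigma,\ \|W\|\le S,\ \|W\|_{2,\infty}\le1\}$.

**Theorem 4.** *Let $d\ge C$ and $K\ge2$.*

*(a) Suppose $\|w_1^\star\|\ge1/2$, and let $\delta=\|w_1^\star-w_2^\star\|$. If $n\delta^4\le cdK^2$, then with probability at least $0.9$ the matrix $\nabla^2f_n(W^\star)$ is not positive definite. Whenever $K\le d$ and $0<\delta\le c$, there is such a network with $\mu\asymp\delta^2$.*

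*(b) If $C\le K<d$ and $W^\star$ has orthonormal columns, the population Hessian has a negative eigenvalue at some $W$ with $\|W-W^\star\|_F\le C/\sqrt K$.*

*(c) Let $K\le d$. For every estimator $\widetilde W$ there is $W^\star\in\mathcal K(1/4,1)$ such that, with probability at least $1/2$, every column permutation of $\widetilde W$ has Frobenius error at least $c\min\{\sqrt K,\sqrt{dK^3/n}\}$.*

Since $\delta\le2$, part (a) shows that order $dK^2$ samples are necessary for *every* network with a neuron of norm at least $1/2$. Its last sentence shows that the factor $\mu^{-2}$ in (1) is also needed.

## III. Initialization via Tensor Method

For well-conditioned networks, order $dK^2$ samples also suffice to locate the basin. Let $\mathcal Q$ be a $1/6$-net of the unit sphere with at most $13^d$ points. For unit $q$ define
$$T_W(q)=-K\,\mathbb E\big[H_W(x)\big((q^\top x)^3-3q^\top x\big)\big].$$
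For each $q\in\mathcal Q$, estimate $T_{W^\star}(q)$ by a median of means $\widehat T(q)$ over $\lceil Ct\rceil$ blocks, using $y$ in place of $H_\star(x)$. Let $W_0$ minimize $\max_{q\in\mathcal Q}|T_W(q)-\widehat T(q)|$ over $\mathcal K(\sigma,S)$.

**Theorem 5.** *Let $W^\star\in\mathcal K(\sigma,S)$ with $\sigma>0$. There is $C'=C'(\sigma,S)$ such that, if $n\ge C'tK^2$, then with probability at least $1-e^{-t}$ we have $\|W_0-W^\star\|_{2,\infty}\le C'K\sqrt{t/n}$ up to a column permutation.*

Thus the rate in Theorem 4(c) is attained without side information. This initializer is not computationally efficient. For efficient tensor initializers we refer to [1], [2].

## IV. Conclusions

Uniform local strong convexity of the cross entropy holds with order $dK^2/\mu^2$ samples, and this order is optimal. For well-conditioned networks, projected gradient descent reaches the minimax error from a constant distance per neuron. We leave two questions open: whether plain gradient descent also succeeds with order $dK^2$ samples, and whether the basin can be found in polynomial time at that sample size.

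## Appendix A. Gradient and Hessian of the Loss

Put $z=(2y-1)x$. Since $H_W(-x)=1-H_W(x)$, the law $P$ of $z$ has density $2H_\star\le2$ with respect to the Gaussian. With $P_n$ the empirical law of the $z_i$, we have $f_n(W)=-P_n\log H_W$. Hence
$$\nabla_{w_k}f_n=-\frac1KP_n\frac{\phi'(w_k^\top z)z}{H_W},\qquad K^2\nabla^2f_n[A,A]=P_n\frac{Z_{W,A}^2}{H_W^2}-K\sum_kP_n\frac{\phi''(w_k^\top z)(a_k^\top z)^2}{H_W}.\tag{3}$$

Let $R_W(x)=K^{-1}\sum_k|w_k^\top x|$. We have $|\phi''|\le\phi'\le\phi$ and $\phi(u)\ge e^{-|u|}/2$. Together with the AM–GM inequality, these give
$$|\phi''(w_k^\top x)|\le\phi'(w_k^\top x)\le KH_W(x),\qquad 1/H_W\le2e^{R_W}.\tag{4}$$
If $\|W\|_{2,\infty}\le2$, then $R_W$ has bounded sub-Gaussian norm. So each fixed moment of $1/H_W$, and of
$$\omega_W:=\frac1{H_W(1-H_W)}=4+4\big(H_W-\tfrac12\big)^2\omega_W,\tag{5}$$
is bounded by an absolute constant. For an odd function $g$, symmetrizing under $x\mapsto-x$ gives
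$$P[g/H_W]=2\,\mathbb E[g(H_\star-H_W)/H_W]=\mathbb E[g(H_\star-H_W)\omega_W].\tag{6}$$

The Chow map has Jacobian $D(w)=\mathbb E[\phi'(w^\top x)xx^\top]$. On $\|w\|\le2$ we have $cI\preceq D(w)\preceq I/4$, and the second derivative of $v$ is bounded as a bilinear map. The image of this ball is a ball, on which $w(\cdot)$ therefore has bounded first and second derivatives. Also $V(W)$ is $W$ times a diagonal matrix, so $\|W\|/C_0\le\|V(W)\|\le\|W\|/4$ for a constant $C_0\ge4$.

Let $\psi(v)=\phi(w(v)^\top x)$. With $w=w(v)$ and $\tilde a=D(w)^{-1}a$, its derivatives in $v$ are
$$\psi'(v)[a]=\phi'(w^\top x)\,\tilde a^\top x,\qquad \psi''(v)[a,b]=\phi''(w^\top x)(\tilde a^\top x)(\tilde b^\top x)+\phi'(w^\top x)\,x^\top w''(v)[a,b].\tag{7}$$
Differentiating $\mathbb E[\psi(v)x]=v$ twice shows that $\psi''(v)[a,b]$ is orthogonal to linear functions. It is also odd in $x$, so
$$\psi''(v)[a,b]\text{ is orthogonal to all polynomials of degree at most two.}\tag{8}$$
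Finally, put $J_{V,A}=\sum_k\psi'(v_k)[a_k]=Z_{W,\tilde A}$. Then
$$K^2\nabla^2F_n[A,A]=P_n\frac{J_{V,A}^2}{H_W^2}-K\sum_kP_n\frac{\psi''(v_k)[a_k,a_k]}{H_W}.\tag{9}$$

## Appendix B. Proof of Theorems 1 and 2

The proof has three steps: we control the population terms, bound the first Hessian term from below, and show that the remaining terms concentrate. The corresponding lemmas are proved in Appendix D.

We take $c_1$ small and $C_1$ large. Unnumbered constants do not depend on these choices. Put $\varepsilon=\sqrt{t/n}$, so that (1) reads $K\varepsilon\le\mu/\sqrt{C_1}$. A failure probability $Ce^{-t}$ suffices, since $t$ can be multiplied by a constant. Define
$$\mathcal W=\{W:\ \|W\|_{2,\infty}\le2,\ \|W\|\le C_0s,\ \|W-W^\star\|_F\le\sqrt K/s\}.$$
Since $1\le s\le\sqrt K$, this set contains both $W(\mathcal C)$ and the region of Theorem 1.

**Lemma 1.** *For $V\in\mathcal C$, $W=W(V)$, $\|A\|_F=1$, all $k$ and all unit $u$,*
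$$\|J_{V,A}-J_{V^\star,A}\|_{L^2}\le Csr,\qquad\big|P[\psi''(v_k)[u,u]/H_W]\big|\le Cs^2r/K.$$

**Lemma 2.** *With probability at least $1-e^{-t}$, whenever $\|W\|_{2,\infty}\le2$ and $\|A\|_F=1$,*
$$P_nZ_{W,A}^2\ge c\,\mathbb EZ_{W,A}^2-CK\varepsilon.$$

**Lemma 3.** *With probability at least $1-Ce^{-t}$, for all $W\in\mathcal W$, all $k$, $\|u\|\le1$, $\chi\in\{\phi',\phi''\}$ and $\alpha,\beta\in\{1,2\}$,*
$$\Big|(P_n-P)\Big[\Big(\frac{\chi(w_k^\top z)}{H_W(z)}\Big)^\alpha(u^\top z)^\beta\Big]\Big|\le C(\varepsilon+K^\alpha\varepsilon^2).$$

The right side is at most $C\varepsilon$ for $\alpha=1$ and at most $C$ for $\alpha=2$.

*Proof of Theorem 1.* The population means in Lemma 3 are bounded by a constant, and hence so are the empirical means. Minkowski's inequality and (3) give, on all of $\mathcal W$,
$$P_n[Z_{W,A}^2/H_W^2]\le C\|A\|_{2,1}^2,\qquad\|\nabla^2f_n(W)\|\le C/K.\tag{10}$$

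Now let $\|W-W^\star\|_{2,1}\le c_1\mu$ and $\|A\|_F=1$. Since $\phi$ and $\phi'$ are Lipschitz,
$$\|Z_{W,A}-Z_{W^\star,A}\|_{L^2}\le Cc_1\mu\le\sqrt\mu/2,\qquad\|H_W-H_\star\|_{L^4}\le Cc_1\mu/K.$$
By Lemma 2 and $H_W\le1$, the first Hessian term in (3) is at least $c\mu-CK\varepsilon$. By (6), Hölder's inequality and Lemma 3, the second has absolute value at most $Cc_1\mu+CK\varepsilon$. The theorem follows. ∎

*Proof of Theorem 2.* Let $\|A\|_F=1$, so that $4\le\|\tilde A\|_F\le C$. Then $\|J_{V^\star,A}\|_{L^2}\ge4\sqrt\mu$, and Lemma 1 gives $\|J_{V,A}\|_{L^2}\ge\sqrt\mu$. By Lemma 2, the first term of (9) is at least $c\mu-CK\varepsilon$. By (7) and Lemmas 1 and 3, the second has absolute value at most $Cs^2r+CK\varepsilon=Cc_1\mu+CK\varepsilon$. This proves the lower bound. Using (10) for the first term, we also get, for every $A$,
$$\nabla^2F_n(V)[A,A]\le C\|A\|_{2,1}^2/K^2\le C\|A\|_F^2/K.\tag{11}$$
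This is the upper bound. ∎

## Appendix C. Proof of Theorem 3

**(a)** The population gradient vanishes at $W^\star$ by (6). By (3) and Lemma 3, each column of $\nabla F_n(V^\star)$ has norm at most $C\varepsilon/K$. Strong convexity and $F_n(\widehat V)\le F_n(V^\star)$ give
$$\|\widehat V-V^\star\|_F\le\frac{2K^2}{c_2\mu}\|\nabla F_n(V^\star)\|_F\le\frac{CK^{3/2}\varepsilon}\mu.$$
This proves (2), since $W(\cdot)$ is Lipschitz.

For $\eta\le K/C_2$, the map $V\mapsto V-\eta\nabla F_n(V)$ is $(1-c_2\eta\mu/K^2)$-Lipschitz on the convex set $\mathcal C$. Projection is nonexpansive and $\widehat V$ is a fixed point of the iteration, so the convergence bound follows.

**(b)** Apply (a) with $\mathcal C_0=\mathcal C$. For $C_3$ large, $\|\widehat W-W^\star\|_F\le r/2$. The set $\mathcal C$ contains the Frobenius ball of radius $r$ about $V^\star$, and $W(\mathcal C)$ contains the ball of radius $4r$ about $W^\star$. So $\widehat V$ is an interior critical point, and it is the only critical point by Theorem 2.

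Take $W$ with $\Delta:=\|W-\widehat W\|_F\le r$. Put $V=V(W)$ and $E=f_n(W)-f_n(\widehat W)$. Theorem 2 gives $E\ge c\mu\Delta^2/K^2$.

Let $\Lambda=C/K$ be the Hessian bound in (10). Then $\|\nabla f_n(W)\|_F\le\Lambda\Delta$, so $W-\nabla f_n(W)/\Lambda$ lies within $4r$ of $W^\star$. Its loss is thus at least $f_n(\widehat W)$, and the descent lemma yields $\|\nabla f_n(W)\|_F^2\le2\Lambda E$.

Let $\Xi$ have columns $v_k-\widehat v_k-D(w_k)(w_k-\widehat w_k)$. Taylor's theorem gives $\|\Xi\|_{2,1}\le C\Delta^2\le r/2$, so $\widehat V+\Xi\in\mathcal C$. By convexity and (11),
$$\langle\nabla f_n(W),W-\widehat W\rangle=\langle\nabla F_n(V),V-\widehat V-\Xi\rangle\ge F_n(V)-F_n(\widehat V+\Xi)\ge E-\frac{C\Delta^4}{K^2}\ge\frac E2.$$
The last step uses $\Delta^2\le c_1^2\mu$. Hence, for $\eta\le1/(4\Lambda)$,
$$\|W-\eta\nabla f_n(W)-\widehat W\|_F^2\le\Delta^2-\eta E+2\eta^2\Lambda E\le(1-c\eta\mu/K^2)\Delta^2.$$
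Induction completes the proof. ∎

## Appendix D. Proof of Auxiliary Lemmas

We use standard concentration, symmetrization and contraction inequalities, and the Gaussian log-Sobolev inequality $\operatorname{Ent}(g^2)\le2\mathbb E\|\nabla g\|^2$; see [19]. We also use the Gaussian $L^q$ Poincaré inequality [20],
$$\|g-\mathbb Eg\|_{L^q}\le C\sqrt q\,\big\|\|\nabla g\|\big\|_{L^q}\qquad(q\ge2).\tag{12}$$

The last tool is a chaining bound, valid for any sampling law $P$. Let $\{g_\theta\}$ contain the zero function. Let $\varrho$ be a pseudometric of diameter at most $C$, with covering numbers $N(\xi)$. Suppose that
$$\|g_\theta-g_{\theta'}\|_{L^4(P)}\le C\varrho(\theta,\theta'),\qquad\|g_\theta-g_{\theta'}\|_{L^q(P)}\le CqB\varrho(\theta,\theta')\quad(q\ge2).$$
Then for $t\ge1$, with probability at least $1-e^{-t}$,
$$\sup_\theta|(P_n-P)g_\theta|\le\frac C{\sqrt n}\Big(\int_0^\infty\!\sqrt{\log N(\xi)}\,d\xi+\sqrt t\Big)+\frac{CB}n\Big(\int_0^\infty\!\log N(\xi)\,d\xi+t\Big).\tag{13}$$
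Indeed, $\mathbb E|X|^q\le\|X\|_{L^4}^2\|X\|_{L^{2q-4}}^{q-2}$ for $q\ge3$. Bernstein's inequality therefore gives increments with sub-Gaussian scale $C\varrho/\sqrt n$ and sub-exponential scale $CB\varrho/n$. Now (13) is [21, Theorem 3.5], with the $\gamma$-functionals bounded by entropy integrals.

### A. Proof of Lemma 1

Let $V^\tau=V^\star+\tau(V-V^\star)\in\mathcal C$ and $W^\tau=W(V^\tau)$. Then
$$J_{V,A}-J_{V^\star,A}=\int_0^1Y_\tau\,d\tau,\qquad Y_\tau=\sum_k\psi''(v_k^\tau)[a_k,v_k-v_k^\star].$$
By (8) and the Hermite expansion, $\mathbb EY_\tau^2\le\mathbb E\|\nabla_x^3Y_\tau\|_F^2$.

Each term in (7) is a function of $w^\top x$ times a polynomial of degree at most two. So at least one of the three derivatives falls on the first factor. It follows that $\nabla_x^3Y_\tau$ is the symmetrization of $\sum_kw_k^\tau\otimes M_k(x)$, for matrices $M_k$ with $\mathbb E\|M_k\|_F^2\le Cr^2\|a_k\|^2$. The first claim now follows from
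$$\Big\|\sum_kw_k^\tau\otimes M_k\Big\|_F^2\le\|W^\tau\|^2\sum_k\|M_k\|_F^2.$$

For the second claim let $g=\psi''(v_k)[u,u]$. By (7), it depends only on $\Pi x$ for an orthogonal projection $\Pi$ of rank at most three. For any $w,b$, expand $\phi'(w^\top x)$ to first order about $w^\top(I-\Pi)x$. Given $(I-\Pi)x$, this Taylor polynomial times $b^\top x$ has degree at most two in $\Pi x$. By (8), only the remainder contributes to the inner product with $g$, so
$$|\mathbb E[g\,\phi'(w^\top x)\,b^\top x]|\le C\|\Pi w\|^2\|b\|.$$
Integrating along $W^\tau$, whose columns move at speed at most $Cr$, we get
$$K|\mathbb E[g(H_W-H_\star)]|\le Cr\sup_\tau\|\Pi W^\tau\|_F^2\le Crs^2.$$

Moreover, $H_W$ has mean $1/2$ and is $Cs/\sqrt K$-Lipschitz in $x$. Therefore
$$\|g\|_{L^4}\,\|H_W-H_\star\|_{L^4}\,\|H_W-\tfrac12\|_{L^8}^2\,\|\omega_W\|_{L^4}\le Crs^2/K.$$
Substituting (5) into (6) and using these two bounds proves the claim. ∎

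### B. Proof of Lemma 2

Write $Z=Z_{W,A}$. We first show that
$$\mathbb EZ^2\le C\,\mathbb E\min\{Z^2,K\}.\tag{14}$$
Let $\Omega=\{|Z|>\sqrt K\}$ and $p=\mathbb P(\Omega)$. The claim is clear if $p=0$. It is also clear if $p>1/2$, since $\mathbb EZ^2\le K/16$.

Otherwise let $g=(|Z|-\sqrt K)_+$. With $\circ$ the entrywise product,
$$\nabla Z=A\,\phi'(W^\top x)+W\big(\phi''(W^\top x)\circ A^\top x\big),\tag{15}$$
so $\|\nabla Z\|^2\le CK(1+\|A^\top x\|^2)$. Note that $\mathbb Ee^{\|A^\top x\|^2/4}\le\sqrt2$. Jensen's inequality conditional on $\Omega$ gives the first and last steps in
$$\log(1/p)\,\mathbb Eg^2\le\operatorname{Ent}(g^2)\le CK\,\mathbb E[(1+\|A^\top x\|^2)1_\Omega]\le CKp\log(e/p).$$
Thus $\mathbb Eg^2\le CKp\le C\,\mathbb E\min\{Z^2,K\}$, which proves (14).

Since $Z^2$ is even, we may replace each $z_i$ by $x_i$. The map $u\mapsto\min\{u^2,K\}$ is $2\sqrt K$-Lipschitz, and $\|A\|_{2,1}\le\sqrt K$. Symmetrization with random signs $\epsilon_i$ and contraction give
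$$\mathbb E\sup_{W,A}|(P_n-P)\min\{Z^2,K\}|\le CK\,\mathbb E\sup_{\|w\|\le2,\,\|u\|\le1}\Big|\frac1n\sum_i\epsilon_i\phi'(w^\top x_i)u^\top x_i\Big|\le CK\sqrt{d/n}.$$
The last step is (13), integrated over $t$, with $B=1$ and $\varrho=\|w-w'\|+\|u-u'\|$. By McDiarmid's inequality, the supremum is at most $CK\varepsilon$ with probability at least $1-e^{-t}$. Combine this with (14). ∎

### C. Proof of Lemma 3

We need an estimate that separates the linear part of the network from the rest.

**Lemma 4.** *If $\|W\|,\|W'\|\le S$ and $q\ge2$, then*
$$\|H_W-H_{W'}\|_{L^q}\le\frac{Cq}K\Big(\Big\|\sum_k\big(v(w_k)-v(w_k')\big)\Big\|+S\|W-W'\|_F\Big).$$

*Proof.* With $A=W-W'$, we have $K(H_W-H_{W'})=\int_0^1Z_{W'+\tau A,A}\,d\tau$. Split the integrand as $Z=x^\top\mathbb E\nabla Z+Y$. The linear parts integrate to $x^\top\sum_k(v(w_k)-v(w_k'))$.

In (15), the second term has norm at most $S\|A^\top x\|$. The first has a Jacobian of Frobenius norm at most $S\|A\|_F$. The Poincaré inequality and Gaussian concentration therefore bound the $L^q$ norm of $\|\nabla Y\|=\|\nabla Z-\mathbb E\nabla Z\|$ by $C\sqrt q\,S\|A\|_F$. Since $\mathbb EY=0$, (12) finishes the proof. ∎

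Let $n_0=n/t\ge K^2$ and $L^2=20C_4\log(en_0)$, with $C_4$ large. Denote the function in Lemma 3 by $g$. Let $[\cdot]_L$ denote clipping to $[-L,L]$, and put $\bar H_W=\max\{H_W,e^{-L}/2\}$. For $\theta=(W,w,u)$ with $W\in\mathcal W$, $\|w\|\le2$ and $\|u\|\le1$, set
$$g_\theta=\big(\chi(w^\top z)/\bar H_W\big)^\alpha\,[u^\top z]_L^\beta.$$

*Step 1: the truncated class.* Pointwise,
$$|g_\theta-g_{\theta'}|\le C\Gamma\big(|(w-w')^\top z|+|(u-u')^\top z|+|H_W-H_{W'}|\big),$$
where $\Gamma=(1+|[u^\top z]_L|+|[u'^\top z]_L|)^2(\bar H_W^{-1}+\bar H_{W'}^{-1})^3$. By (4), $\|\Gamma\|_{L^8(P)}\le C$. Also $\Gamma\le CL^2e^{3L}\le Cn_0^{1/4}$. By Lemma 4, the hypotheses of (13) hold with $B=n_0^{1/4}$ and
$$\varrho=\|w-w'\|+\|u-u'\|+\Big\|\frac1K\sum_k\big(v(w_k)-v(w'_k)\big)\Big\|+\frac sK\|W-W'\|_F.$$
The first three terms are distances in bounded subsets of $\mathbb R^d$. The fourth is a distance in a ball of radius $K^{-1/2}$ in $\mathbb R^{dK}$. Hence
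$$\log N(\xi)\le3d\log_+(C/\xi)+dK\log_+\big(C/(\xi\sqrt K)\big).$$
The two integrals in (13) are at most $C\sqrt d$ and $Cd\sqrt K$. Since $\sqrt K\le n_0^{1/4}$,
$$\sup_\theta|(P_n-P)g_\theta|\le C\varepsilon+Cn_0^{1/4}\sqrt K/n_0\le C\varepsilon.$$

*Step 2: the truncation error.* Take $w=w_k$. Then $|g-g_\theta|\le|g|$. By (4), $g=g_\theta$ outside the set $O=\{|u^\top z|>L\}\cup\{R_W>L\}$. Cauchy–Schwarz gives $P|g-g_\theta|\le Ce^{-cL^2}\le C/n_0$.

The norm bound for Gaussian matrices and a union bound over subsets show that, with probability at least $1-e^{-t}$,
$$\sum_{i\in I}(a^\top z_i)^2\le C_4\big(t+|I|\log(en/|I|)\big)\qquad\text{for all nonempty }I\text{ and }\|a\|\le1.\tag{16}$$
Let $I=\{i:z_i\in O\}$, assumed nonempty, and let $\ell=\log(en/|I|)$. Applying (16) to $u$ and to each $w_l/2$ gives $|I|L^2\le5C_4(t+|I|\ell)$.

If $|I|\ell>t$, then $\ell\ge L^2/(10C_4)=2\log(en_0)$. This implies $|I|\ell=en\ell e^{-\ell}\le ene^{-\ell/2}\le t$, a contradiction. So $|I|\le|I|\ell\le t$. By (4) and (16),
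$$P_n|g-g_\theta|\le\frac{K^\alpha}n\sum_{i\in I}\big(1+(u^\top z_i)^2\big)\le CK^\alpha\varepsilon^2.$$
Together with Step 1, this proves the lemma. ∎

## Appendix E. Proof of Proposition 1

We drop the stars. We have $\phi'(u)=\int e^{i\xi u}p(\xi)\,d\xi$, where $p(\xi)=\xi/(2\sinh\pi\xi)$ is positive and decreasing in $|\xi|$. For odd $m$, let $h_m(\sigma)=\sigma^m\mathbb E\phi^{(m)}(\sigma g)$ with $g\sim\mathcal N(0,1)$. Then
$$h_m(\sigma)=(-1)^{(m-1)/2}\!\int u^{m-1}e^{-u^2/2}p(u/\sigma)\,du,\qquad|h_m'(\sigma)|=\sigma^{-2}\!\int|u|^me^{-u^2/2}|p'(u/\sigma)|\,du.\tag{17}$$
Differentiating $\mathbb E\nabla_x^m\phi(w^\top x)=h_m(\|w\|)\bar w^{\otimes m}$ in $w$ gives
$$T_m:=\mathbb E\nabla_x^mZ_{W,A}=\sum_k\operatorname{Sym}\big(b_k\otimes\bar w_k^{\otimes(m-1)}\big),\qquad b_k=h_m'(\|w_k\|)a_k^\parallel+\frac{m\,h_m(\|w_k\|)}{\|w_k\|}a_k^\perp.$$
Here $a_k^\parallel$ and $a_k^\perp$ are the components of $a_k$ along and orthogonal to $w_k$. The Hermite expansion gives $\mathbb EZ_{W,A}^2\ge\|T_m\|_F^2/m!$.

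**(a)** Substituting $u=\sigma\xi$ in (17) gives $|h_3(\sigma)|\ge c\sigma^3$ and $|h_3'(\sigma)|\ge c\sigma^2$ on $(0,1]$. Thus $T_3=\sum_k\operatorname{Sym}(\hat b_k\otimes w_k\otimes w_k)$ with $\|\hat b_k\|\ge c\|a_k\|$.

Let $q_k$ be the columns of $Q=W(W^\top W)^{-1}$. Then $3T_3(q_k,q_k,\cdot)=\hat b_k+2\langle\hat b_k,q_k\rangle w_k$, so
$$\hat b_k=3T_3(q_k,q_k,\cdot)-2T_3(q_k,q_k,q_k)w_k.$$
Since $\|q_k\|\|w_k\|\le\kappa$,
$$\sum_k\|\hat b_k\|^2\le25\kappa^2\|T_3(Q,Q,I)\|_F^2\le25\kappa^2\sigma_K^{-4}\|T_3\|_F^2.$$
This proves $\mu\ge c\sigma_K^4/\kappa^2$. Finally, $|\phi'(u)-1/4|\le u^2/16$ implies $\rho(\sigma)\le C\sigma^4$.

**(b)** With $\gamma=\langle\bar w_k,\bar w_l\rangle$, the inner product of the $k$th and $l$th summands of $T_m$ is
$$\tfrac1m\langle b_k,b_l\rangle\gamma^{m-1}+\tfrac{m-1}m\langle b_k,\bar w_l\rangle\langle b_l,\bar w_k\rangle\gamma^{m-2}.\tag{18}$$
Hence $\|T_m\|_F^2\ge(m^{-1}-K\nu^{m-2})\sum_k\|b_k\|^2\ge(2m)^{-1}\sum_k\|b_k\|^2$.

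For $\xi\ge1$ we have $|p'(\xi)|\ge p(\xi)\ge e^{-\pi\xi}$. Restricting both integrals in (17) to $[\sqrt m,\sqrt m+1]$ and using Stirling's formula gives $\|b_k\|\ge\sqrt{m!}\,e^{-C\sqrt m/\sigma_0}\|a_k\|$. The claim follows. ∎

## Appendix F. Proof of Theorem 4

**(a)** For a unit vector $b\in\mathbb R^K$ define
$$G_1=\sum_kb_k\phi'(w_k^{\star\top}x),\qquad G_2=\sum_kb_k^2\phi''(w_k^{\star\top}x),\qquad\zeta=\frac{G_1^2}{KH_\star^2}-\frac{G_2}{H_\star}.$$
Take $b=(e_1-e_2)/\sqrt2$ if $\delta$ is below a small absolute constant, and $b=e_1$ otherwise. In both cases $\|G_1\|_{L^8}\le C\delta$, $\|G_2\|_{L^2}\ge c$, and each fixed moment of $\zeta$ is bounded.

By (3), $K\nabla^2f_n(W^\star)[ub^\top,ub^\top]=u^\top Mu$, where $M=P_n[\zeta zz^\top]$. If $n<d$, then $M$ is singular. So assume $d\le n$ and $n\delta^4\le\gamma^2dK^2$, with $\gamma$ a small constant, and put $\epsilon=\sqrt{d/n}$. Since $G_2$ is odd,
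$$\|\mathbb EM\|=\frac2K\big\|\mathbb E[G_1^2xx^\top/H_\star]\big\|\le C\delta^2/K\le C\gamma\epsilon.$$
Let $X_i=\zeta(z_i)z_iz_i^\top-\mathbb EM$. We estimate three traces.

1. We have $\mathbb E|\operatorname{tr}M|\le d\|\mathbb EM\|+Cd/\sqrt n\le C(\gamma+d^{-1/2})d\epsilon$.

2. We have $\mathbb EX_1^2\preceq CdI$ and $\mathbb E\|X_1\|_F^4\le Cd^4$. Expanding the fourth power and using $\operatorname{tr}(X_1X_2X_1X_2)\le\operatorname{tr}(X_1^2X_2^2)$ gives $\mathbb E\operatorname{tr}(\sum_iX_i)^4\le C(nd^4+n^2d^3)$. Thus $\mathbb E\operatorname{tr}M^4\le Cd\epsilon^4$.

3. By parity, $P[\zeta G_2H_\star\|z\|^2]=-\mathbb E[G_2^2\|x\|^2]$. This is at most $-c(d-2)$, since $G_2$ depends on at most two directions. As $|G_2H_\star|\le1$, we get $\mathbb E\|X_1\|_F^2\ge cd^2$. A covariance operator is dominated by the second-moment operator, so
$$\mathbb E\langle X_1,X_2\rangle^2\le\mathbb E[\zeta(z_1)^2\zeta(z_2)^2(z_1^\top z_2)^4]\le Cd^2.$$
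Hence $\|\sum_iX_i\|_F^2$ has mean at least $cnd^2$ and variance at most $C(nd^4+n^2d^2)$. By Chebyshev's inequality and the bound on $\mathbb EM$, we have $\operatorname{tr}M^2\ge cd\epsilon^2$ with probability at least $1-C/d$.

If $M\succeq0$, Hölder's inequality gives $(\operatorname{tr}M^2)^3\le(\operatorname{tr}M)^2\operatorname{tr}M^4$. By the three estimates and Markov's inequality, on an event of probability at least $0.9$ this would force $c\le C(\gamma+d^{-1/2})^2$. That is false for small $\gamma$ and large $d$.

For the example, let $w_k^\star=e_k$ for $k\ne2$. Let $w_2^\star$ be the unit vector at distance $\delta$ from $e_1$ in the positive quadrant of $\operatorname{span}(e_1,e_2)$. Taking $a_1=-a_2$ and the other columns zero shows $\mu\le C\delta^2$.

By (18), the nonlinear Hermite components contributed by the first pair and by each other neuron are mutually orthogonal. Each neuron $k\ge3$ contributes squared norm at least $c\|a_k\|^2$. With $a=a_1+a_2$ and $a'=\delta a_2$, the pair contributes the nonlinear part of
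$$\phi'(x_1)\,a^\top x+q_\delta(x)\,a'^\top x,\qquad q_\delta=\frac{\phi'(w_2^{\star\top}x)-\phi'(x_1)}\delta,$$
where subscripts on $x$ now denote coordinates. As $\delta\to0$, $q_\delta\to\phi''(x_1)x_2$ in $L^4$.

Suppose the limiting function is linear. Letting $x_1\to\infty$ shows that it vanishes. Then $a^\top x=(2\phi(x_1)-1)x_2\,a'^\top x$, which forces $a=a'=0$. By rotation invariance we may take $a,a'\in\mathbb R^4$. Compactness now bounds the squared norm of the nonlinear part, for small $\delta$, below by
$$c(\|a\|^2+\|a'\|^2)\ge c'\delta^2(\|a_1\|^2+\|a_2\|^2).$$
Thus $\mu\asymp\delta^2$.

**(b)** Rotate so that $w_k^\star=e_k$. Let $w_1=e_1$ and $w_k=e_k+\theta e_1/K$ for $k\ge2$, where $0<\theta\le K$. Then $\|W-W^\star\|_F\le\theta/\sqrt K$.

Take $a_1=e_d$ and the other columns zero. By (3) and (6), $K^2$ times the population Hessian in this direction is at most
$$C+K\,\mathbb E[\phi''(x_1)(H_W-H_\star)\omega_W].$$
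The integrand is nonpositive and $\omega_W\ge4$. So this is at most
$$C+4\sum_{k\ge2}\mathbb E\big[\phi''(x_1)\big(\phi(x_k+\theta x_1/K)-\phi(x_k)\big)\big]\le C-c\theta,$$
where we restricted the $k$th expectation to $|x_1|,|x_k|\le1$. This is negative when $\theta$ is a large constant.

**(c)** Let $W^0=\frac12[e_1,\dots,e_K]$. At least half of all sign matrices $\Sigma\in\{\pm1\}^{d\times K}$ satisfy $\|\Sigma\|\le C\sqrt d$. A Hamming ball of radius $dK/4$ contains at most a fraction $e^{-dK/8}$ of all sign matrices. We can therefore select $\frac12e^{dK/8}$ matrices of norm at most $C\sqrt d$, at mutual Hamming distance at least $dK/4$.

Put $W^\Sigma=W\big(V(W^0)+\epsilon\Sigma/\sqrt d\big)$ for small $\epsilon$. The column rescaling factors change by $O(\epsilon)$, so $\|W^\Sigma-W^0\|\le C\epsilon$ and $W^\Sigma\in\mathcal K(1/4,1)$. These matrices are at mutual Frobenius distance at least $\epsilon\sqrt K$. Permuting columns cannot reduce the distance, because columns with different indices are at least $1/2$ apart.

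By Lemma 4, the Kullback–Leibler divergence of one sample under $W^\Sigma$ from one sample under $W^0$ is at most
$$\mathbb E[(H_{W^\Sigma}-H_{W^0})^2\omega_{W^0}]\le C\epsilon^2/K.$$
Fano's inequality with $\epsilon^2=c\min\{1,dK^2/n\}$ completes the proof. ∎

## Appendix G. Proof of Theorem 5

Constants in this appendix depend on $\sigma$ and $S$. The function $T_W$ is the cubic form of the tensor $\sum_ku_k^{\otimes3}$, where $u_k=|h_3(\|w_k\|)|^{1/3}\bar w_k$. Let $U$ and $U'$ collect these vectors for $W^\star$ and $W_0$. By (17), their singular values lie in $[c,C]$, and $w\mapsto u$ has a Lipschitz inverse on $\sigma\le\|w\|\le1$.

Each variable averaged in $\widehat T(q)$ has variance at most $6K^2$. With probability at least $1-e^{-t}$, all the medians of means are therefore accurate to $\epsilon=CK\sqrt{t/n}$. The injective norm of a symmetric tensor is attained on the diagonal, so it is at most twice the maximum of its cubic form on $\mathcal Q$ in absolute value. Hence $\sum_ku_k^{\otimes3}-\sum_lu_l'^{\otimes3}$ has injective norm at most $4\epsilon$.

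Contract this tensor with the $k$th column $q_k$ of $U(U^\top U)^{-1}$. We obtain
$$\big\|u_ku_k^\top-U'\operatorname{diag}(U'^\top q_k)U'^\top\big\|\le C\epsilon.$$
Comparing second singular values shows that all entries of $U'^\top q_k$ are $O(\epsilon)$, except the largest in magnitude, say $\theta=\langle u'_l,q_k\rangle$. Thus $\|u_ku_k^\top-\theta u_l'u_l'^\top\|\le C\epsilon$.

Contracting with $q_k$ once and twice gives $\|u_k-\theta^2u'_l\|\le C\epsilon$ and $|1-\theta^3|\le C\epsilon$. So $\|u_k-u_l'\|\le C\epsilon$. The $u_k$ are separated by a constant, so $k\mapsto l$ is a permutation when $\epsilon$ is small. Mapping back to the weights proves the theorem. ∎
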